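\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}

\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Or}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\fk}{\mathfrak{k}}
\newcommand{\fd}{\mathfrak{d}}
\newcommand{\kb}[2]{|#1\rangle\langle #2|}
\newcommand{\dist}{\operatorname{dist}}
\renewcommand{\Re}{\operatorname{Re}}

\title{A short proof of Heisenberg-limited bosonic Hamiltonian learning\\
via engineered dissipation}
\author{Claude}
\date{Autonomous unpublished manuscript}

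\begin{document}
\maketitle

\begin{abstract}
Bosonic Hamiltonians are unbounded, and this is the main obstacle to rigorous
guarantees for learning them. M\"obus, Bluhm, Gefen, Tong, Werner and Rouz\'e
showed that engineered dissipation allows any low-intersection Hamiltonian of
bounded degree on $m$ modes to be learned to precision $\epsilon$, with failure
probability $\delta$, in total evolution time $\Or(\epsilon^{-1}\log(m/\delta))$.
We give a short, self-contained proof of this theorem, with the same dissipation
and the same circuit. Instead of expanding the Lindbladian evolution, we follow
the single trajectory on which no quantum jump occurs. One energy identity for
this vector yields an adiabatic estimate whose constant involves only the gap of
the dissipation and the norm of the Hamiltonian on the stabilized subspace.
Quantitative relative bounds, pseudoinverses and polynomial extrapolation are no
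longer needed. The argument also lowers the required dissipation strength from
quadratic to linear in $m$.
\end{abstract}

\section{Introduction}

In Hamiltonian learning one lets a quantum system evolve, measures it, and infers
the coefficients of its generator. A protocol is Heisenberg-limited if precision
$\epsilon$ costs a total evolution time of order $1/\epsilon$. For many-body spin
systems this was achieved in \cite{HTFS}, by reshaping the Hamiltonian into
non-interacting clusters that are learned in parallel. For bosons, \cite{Li}
reached the Heisenberg limit for models of Bose--Hubbard type, and \cite{MBCWR}
used dissipation to treat general polynomial interactions at a slower rate.

M\"obus, Bluhm, Gefen, Tong, Werner and Rouz\'e \cite{source} obtained the
Heisenberg limit for all low-intersection Hamiltonians of bounded degree. Their
protocol confines each mode, by strong dissipation, to the span of the vacuum and
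a coherent state, and reads off the energy of the coherent state by
interferometry. Most of the length of their proof comes from the confinement step.
Let $L_\mu$ be the jump operators, $K=\sum_\mu L_\mu^\dagger L_\mu$, and $P$ the
projection onto $\ker K$. A second-order Duhamel expansion of the Lindbladian
evolution lets $H$ act on vectors outside the range of $P$. One then needs to
bound $\|KHP\|_\infty$, and both constants in an inequality
$\|Hu\|\le\iota_1\|Ku\|+\iota_2\|u\|$, with explicit dependence on the coherent
amplitudes.

In this work we show that these estimates can be avoided. The true state dominates
the unnormalized pure state that evolves without jumps. That vector follows a
contraction semigroup, so it never moves faster than it does at time zero, when
its speed is at most $\|HP\|_\infty$. A slowly moving vector cannot have a large
component in a strongly damped subspace. This proves confinement, and the only
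norm of $H$ that enters is $\|HP\|_\infty$.

The other steps also become shorter. The relative bounds of
\cite[App.~C]{source} give way to a count of degrees, which serves only to show
that the evolution exists. The gap of $K$, obtained in \cite[App.~E]{source} from
pseudoinverses of unbounded operators, follows by using
$b^\dagger b\ge I-\kb00$ twice. The Chebyshev extrapolation and Fourier inversion
of \cite[Sec.~4.4 and App.~D]{source} are replaced by dilating one fixed grid.
Finally, we treat $m$ modes directly, without single-mode and few-mode stages.

The dissipation, the circuit and the idea of interpolating coherent-state energies
are those of \cite{source}, and the coloring goes back to \cite{HTFS}. The
frequency estimator is the standard one of \cite{Higgins,KLY}. The no-jump
evolution is classical. It is the first term of Davies' construction of dynamical
semigroups \cite{Davies,SHW}, and it was used to explain confinement to
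decoherence-free subspaces in \cite{Beige}. That the speed along a contraction
semigroup cannot increase is a textbook fact. Our contribution is to combine these
two tools into an estimate that is insensitive to the unboundedness of $H$.

Rigorous strong-dissipation bounds in finite dimension appear in
\cite{ZCV,Burgarth,Gong}. Of these, \cite{Gong} is closest to ours. It also
separates the jumps from the non-Hermitian evolution, but it uses a
Schrieffer--Wolff transformation and the full operator norm of the Hamiltonian.
For infinite dimension see \cite{Salzmann}, and the recent local adiabatic limit
for cat codes in \cite{LM}, whose finite-region step again rests on a relative
bound and on $\|KHP\|_\infty$. A different Heisenberg-limited bosonic protocol is
proposed in \cite{DRUT}. It uses random unitaries and ancilla-controlled evolution
in place of dissipation.

\section{Main results}\label{sec:main}

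We state the learning theorem first, and then the adiabatic estimate behind it.

\paragraph{Setting}
We consider $m$ modes with annihilation operators $b_i$ and number operators
$N_i=b_i^\dagger b_i$. The displacement operators $D(\beta)$ and the coherent
states $\ket\beta=D(\beta)\ket0$ satisfy
\[
 D(\beta)^\dagger b_iD(\beta)=b_i+\beta_i,\qquad
 b_i\ket\beta=\beta_i\ket\beta,\qquad
 |\braket{\beta'|\beta}|=e^{-\|\beta-\beta'\|_2^2/2}.
\]

\begin{defn}[Low-intersection bosonic Hamiltonian \cite{source}]\label{def:H}
Let $S_1,\dots,S_M\subseteq[m]$ be known nonempty sets of size at most $\fk$, each
meeting at most $\fd$ of the others. We consider
\[
 H=\sum_{a=1}^M E_a,\qquad
 E_a=\sum_{\substack{\bj,\bj'\in\N^{S_a}\\ 1\le\|\bj+\bj'\|_1\le d}}
 h^{(a)}_{\bj,\bj'}\,(\bb^\dagger)^{\bj}\,\bb^{\bj'},
\]
where $\bb^{\bj}=\prod_i b_i^{j_i}$, $|h^{(a)}_{\bj,\bj'}|\le1$ and
$\overline{h^{(a)}_{\bj,\bj'}}=h^{(a)}_{\bj',\bj}$.
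\end{defn}

All implied constants depend only on $d,\fk,\fd$. Each mode lies in at most
$\fd+1$ of the sets, so $M=\Or(m)$. The \emph{coefficients} $h_{\bj,\bj'}$ of $H$
are those of its normally ordered monomials. They are the numbers
$h^{(a)}_{\bj,\bj'}$ when each monomial is listed in only one $E_a$. If a monomial
is listed several times, $H$ depends only on the sum of its entries, and
$h_{\bj,\bj'}$ is that sum.

\paragraph{Heisenberg-limited learning}
The main theorem of \cite{source} (Theorem~2.2 there, stated formally as
Theorem~B.4) is contained in the following statement.

\begin{thm}\label{thm:main}
Let $H$ be as in Definition~\ref{def:H} and let $0<\epsilon,\delta\le1/3$. Using
the dissipation below with strength
$\gamma=\Or(m^2\epsilon^{-1}\log^{d}(1/\epsilon))$, one can estimate every
coefficient of $H$ to within $\epsilon$, with overall success probability at least
$1-\delta$, at the cost of
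\begin{align*}
 \Or\big(\epsilon^{-1}\log(m/\delta)\big)&\quad\text{total evolution time, and}\\
 \Or\big(\log^2(1/\epsilon)+\log(1/\epsilon)\log(m/\delta)\big)&\quad\text{experiments.}
\end{align*}
\end{thm}

The evolution time is that of \cite{source}. The other two bounds are slightly
smaller than the strength $\Or(m^2\epsilon^{-1}\log^{2d+1/2}(1/\epsilon))$ and the
$\Or(\log^2(\log(1/\epsilon)/\epsilon)\log(m/\delta))$ experiments stated there.
In Section~\ref{sec:linear} we further replace $m^2$ by $m$.

The dissipation is specified by a vector $\alpha\in\C^m$. Each mode is either
\emph{active}, with $|\alpha_i|\ge1$, or \emph{idle}, with $\alpha_i=0$. As in
\cite{source}, mode $i$ carries the two jump operators
\begin{equation}\label{eq:jumps}
 b_i(b_i-\alpha_i),\ \ b_i^r(b_i-\alpha_i)\quad\text{if it is active},\qquad
 b_i,\ \ b_i^{r+1}\quad\text{if it is idle}.
\end{equation}
Here $r$ is any integer with $r\ge\max\{1,\lceil d/2\rceil-1\}$. This includes the
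value $\lceil d/2\rceil-1$ of \cite{source}, which for $d\le2$ must be raised to
$1$ so that the vacuum is annihilated. Writing $L_\mu$ for the operators
\eqref{eq:jumps}, the system evolves by
\begin{equation}\label{eq:master}
 \dot\rho=-\ii[H,\rho]+\gamma\sum_\mu\Big(L_\mu\rho L_\mu^\dagger
 -\tfrac12\{L_\mu^\dagger L_\mu,\rho\}\Big).
\end{equation}

\paragraph{Adiabatic approximation from the no-jump trajectory}
The next estimate holds for general $H$ and $L_\mu$. Its hypotheses, given in
Section~\ref{sec:adiabatic}, say that the no-jump evolution exists and that
$K=\sum_\mu L_\mu^\dagger L_\mu$ has a gap $\eta$ above its kernel, the range of
$P$.

\begin{thm}\label{thm:adiabatic}
Assume conditions (i) and (ii) of Section~\ref{sec:adiabatic}, and let
$\kappa=\|HP\|_\infty$. For every solution $\cT_t$ of \eqref{eq:master}, every
state $\rho=P\rho P$ and all $t\ge0$,
\[
 \big\|\cT_t(\rho)-e^{-\ii tPHP}\rho\,e^{\ii tPHP}\big\|_1
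 \le\frac{16\,\kappa\,(1+\kappa t)}{\eta\gamma}.
\]
\end{thm}

The dependence on $t$ and $\gamma$ is that of \cite[Theorem~2.3]{source}, but
$\iota_1$, $\iota_2$ and $\|KHP\|_\infty$ no longer appear in the constants. The
version in \cite[Theorem~A.1]{source} also allows a second, weak dissipator. It
plays no role in learning, and we do not consider it.

\section{Adiabatic evolutions}\label{sec:adiabatic}

Let a symmetric operator $H$, finitely many operators $L_\mu$, and
$K=\sum_\mu L_\mu^\dagger L_\mu$ be defined on a dense subspace $\cD$ of a
separable Hilbert space, and let $\gamma>0$. We assume:
\begin{itemize}
\item[(i)] $G=-\ii H-\frac\gamma2K$, with domain $\cD$, generates a strongly
continuous contraction semigroup;
\item[(ii)] $P$ is a finite-rank orthogonal projection with range in $\cD$ and
$KP=0$, and there is $\eta>0$ with $\langle u,Ku\rangle\ge\eta\|(I-P)u\|^2$ for
all $u\in\cD$.
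\end{itemize}
As usual, a \emph{solution} of \eqref{eq:master} is a strongly continuous
semigroup $\cT_t$ of completely positive, trace non-increasing maps on the trace
class whose generator acts as
\begin{equation}\label{eq:generator}
 \kb uv\ \longmapsto\ \kb{Gu}{v}+\kb{u}{Gv}+\gamma\sum_\mu\kb{L_\mu u}{L_\mu v}
 \qquad(u,v\in\cD).
\end{equation}
By a theorem of Davies \cite{Davies} (see also \cite{SHW}), a solution exists
whenever (i) holds. In \cite{source} the solution is assumed to be unique and
trace preserving. We need neither property: any lost probability is counted as the
measurement outcome $0$. Attaching finitely many ancilla qubits, on which all
operators act trivially, preserves (i), (ii), \eqref{eq:generator} and $\kappa$.

Theorem~\ref{thm:adiabatic} is proved in Appendix~\ref{app:general}. To apply it
to the jump operators \eqref{eq:jumps}, let $P_i$ project mode $i$ onto
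$\operatorname{span}\{\ket0,\ket{\alpha_i}\}$, which is one-dimensional for an
idle mode. Put $P_S=\bigotimes_{i\in S}P_i$ and $P=P_{[m]}$. On an active mode,
the nonzero eigenvalues of $\kb00+\kb{\alpha_i}{\alpha_i}$ are
$1\pm e^{-|\alpha_i|^2/2}\ge1/3$. Taking tensor products gives
\begin{equation}\label{eq:frame}
 P_S\le3^{|S|}\sum_{\beta\in B_S}\kb\beta\beta,\qquad
 B_S=\prod_{i\in S}\{0,\alpha_i\}.
\end{equation}
This inequality lets us compute with coherent states without orthogonalizing them.

\begin{prop}\label{prop:boson}
Let $H$ be as in Definition~\ref{def:H}, and let
$\nu=\sum_{\bj,\bj'}|h_{\bj,\bj'}|=\Or(m)$. For the jump operators
\eqref{eq:jumps} and any $\gamma>2\nu$, conditions (i) and (ii) hold on
$\cD=\operatorname{dom}(\sum_iN_i^{r+1})$ with $\eta=1$. Moreover,
\[
 \|E_aP\|_\infty=\Or\big((1+\|\alpha\|_\infty)^d\big)\ \text{ for all }a,
 \qquad\text{so that}\qquad \kappa=\Or\big(m(1+\|\alpha\|_\infty)^d\big).
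\]
\end{prop}

The proof is in Appendix~\ref{app:boson}.

\section{Learning a multi-mode Hamiltonian}\label{sec:learning}

We now describe the protocol and deduce Theorem~\ref{thm:main}. All active modes
will satisfy $A\le|\alpha_i|\le2(d+1)A$, for a scale $A\ge1$ that is fixed at the
end.

\subsection{The effective Hamiltonian}

Say that two indices $a\ne a'$ conflict if some $S_c$ meets both $S_a$ and
$S_{a'}$. An index conflicts with at most $\fd^2$ others, so greedy coloring
splits the indices into at most $\fd^2+1$ classes without conflicts. Fix one class
and let $\cV$ be the family of its sets $S_a$, which we call clusters. The
clusters are disjoint, and every $S_c$ meets at most one of them. We make the
modes in the clusters active and all other modes idle.

For $S\in\cV$, let $H_S$ be the part of $H$ made of the monomials that involve
only modes of $S$. Every other monomial involves an idle mode. Its compression by
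$P$ is zero, because $\bra0(b^\dagger)^jb^{j'}\ket0=0$ unless $j=j'=0$. Hence
\begin{equation}\label{eq:decouple}
 PHP=\sum_{S\in\cV}P_SH_SP_S\qquad\text{on the range of }P,
\end{equation}
and the clusters evolve independently under $PHP$.

By normal ordering, for $w,z\in\C^S$,
\[
 \bra wH_S\ket z=F_S(w,z)\braket{w|z},\qquad
 F_S(w,z)=\sum_{\bj,\bj'\in\N^S}h_{\bj,\bj'}\,\overline w^{\,\bj}z^{\bj'}.
\]
The energy $f_S(z)=F_S(z,z)$ is real, and $f_S(0)=0$. For $\beta\in B_S$,
inequality \eqref{eq:frame} gives
\[
 \big\|P_S(H_S-f_S(\beta))\ket\beta\big\|^2
 \le3^{\fk}\sum_{\beta'\in B_S}|F_S(\beta',\beta)-f_S(\beta)|^2\,
 |\braket{\beta'|\beta}|^2=\Or\big(A^{2d}e^{-A^2}\big),
\]
since the term $\beta'=\beta$ vanishes and all others have
$\|\beta-\beta'\|_2\ge A$. We have $P_S\ket\beta=\ket\beta$, and
$\|e^{-\ii tB}u-u\|\le t\|Bu\|$ for self-adjoint $B$. Therefore
\begin{equation}\label{eq:phase}
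 \big\|e^{-\ii tP_SH_SP_S}\ket\beta-e^{-\ii tf_S(\beta)}\ket\beta\big\|
 =\Or\big(tA^de^{-A^2/2}\big).
\end{equation}

\subsection{Experimental setup}\label{sec:experiment}

We run the circuit of \cite{source} on all clusters at once. The modes start in
the vacuum, and each $S\in\cV$ has an ancilla qubit in the state $\ket+$. Write
$\alpha_S=(\alpha_i)_{i\in S}$. Displacing each cluster by $\alpha_S$, controlled
on its ancilla, prepares
\begin{equation}\label{eq:initial}
 \phi=\bigotimes_{S\in\cV}\frac{\ket0\ket0+\ket1\ket{\alpha_S}}{\sqrt2}
 \ \otimes\ \ket0_{\mathrm{idle}},
\end{equation}
which satisfies $P\phi=\phi$. We evolve by \eqref{eq:master} for time $t$, undo
the controlled displacements, and measure either Pauli $X$ on all ancillas or
Pauli $Y$ on all ancillas.

Suppose first that the evolution is $e^{-\ii tPHP}$. By \eqref{eq:decouple} the
final state is a product over the clusters. By \eqref{eq:phase} with $\beta=0$ and
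$\beta=\alpha_S$, the factor belonging to $S$ is within $\Or(tA^de^{-A^2/2})$ of
\[
 \tfrac1{\sqrt2}\big(\ket0+e^{-\ii tf_S(\alpha_S)}\ket1\big)\ket0 .
\]
Theorem~\ref{thm:adiabatic} and Proposition~\ref{prop:boson} bound the cost of
returning to the true evolution. For $\gamma>2\nu$, the outcomes $X_S,Y_S$ on the
ancilla of $S$ thus satisfy
\begin{equation}\label{eq:signal}
 \big|\mathbb E[X_S-\ii Y_S]-e^{\ii tf_S(\alpha_S)}\big|
 =\Or\Big(tA^de^{-A^2/2}+\frac{m^2A^{2d}(1+t)}{\gamma}\Big).
\end{equation}

\subsection{Robust frequency estimation}

A signal with a small constant bias is enough to find its frequency at the
Heisenberg limit. We use the following form of robust phase estimation
\cite{Higgins,KLY}, proved in Appendix~\ref{app:frequency}.

\begin{lem}\label{lem:frequency}
Let $\Phi\ge1$, $\theta\in[-\Phi,\Phi]$, $0<\epsilon_1,\delta_1\le1/3$ and
$J=\lceil\log_2(\Phi/\epsilon_1)\rceil$. Suppose that for each
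$0\le t\le2/\epsilon_1$ we can draw independent samples of a random variable
$Z(t)$, with real and imaginary parts in $[-1,1]$, such that
$|\mathbb EZ(t)-e^{\ii\theta t}|\le1/4$. Then $\Or(J^2+J\log(1/\delta_1))$ samples
determine $\theta$ to within $\epsilon_1$ with probability at least $1-\delta_1$.
The sampling times depend only on $\Phi,\epsilon_1,\delta_1$, and their sum is
$\Or(\epsilon_1^{-1}\log(1/\delta_1))$.
\end{lem}

Since the times are fixed in advance, the same experiments serve all clusters in
$\cV$.

\subsection{Recovering the coefficients}

Let $\Gamma=\{x+\ii y:x,y\in\{1,\dots,d+1\}\}$ and $k\le\fk$. A function
\[
 p(z)=\sum_{\|\bj+\bj'\|_1\le d}c_{\bj,\bj'}\,\overline z^{\,\bj}z^{\bj'},
 \qquad z\in\C^k,
\]
is a polynomial of degree at most $d$ in each of the $2k$ real coordinates. If it
vanishes on $\Gamma^k$, it vanishes identically, and so do its coefficients. The
linear map from coefficients to values on $\Gamma^k$ therefore has a left inverse.
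Fix one for each $k\le\fk$, and let $C_0=C_0(d,\fk)\ge1$ bound their
$\ell^\infty\to\ell^\infty$ norms.

Now take $p(z)=f_S(Az)$. Its coefficients are $A^{\|\bj+\bj'\|_1}h_{\bj,\bj'}$,
and dividing by a power of $A\ge1$ cannot increase an error. Thus, whatever the
scale $A$, the values of $f_S$ on $A\Gamma^{|S|}$ to precision $\epsilon/C_0$ give
all coefficients of $H_S$ to precision $\epsilon$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A \emph{setting} consists of a color class $\cV$ and a point $z\in\Gamma^{\fk}$.
In this setting each cluster $S\in\cV$ uses $\alpha_S=A(z_1,\dots,z_{|S|})$. There
are $\Or(1)$ settings. Choose a common bound $\Phi=\Or(A^d)$, $\Phi\ge1$, on the
numbers $|f_S(\alpha_S)|$, and put
\[
 \epsilon_1=\frac{\epsilon}{C_0},\qquad
 \delta_1=\frac{\delta}{M|\Gamma|^{\fk}},\qquad
 A=C_1\sqrt{\log(1/\epsilon)},\qquad
 \gamma=\frac{C_2\,m^2A^{2d}}{\epsilon}.
\]
Since $A^de^{-A^2/2}=\Or(e^{-A^2/4})$, the error in \eqref{eq:signal} is
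$\Or(\epsilon^{C_1^2/4-1}+1/C_2)$ for all $t\le2/\epsilon_1$. For large enough
constants $C_1,C_2$, we have $\gamma>2\nu$ and this error is at most $1/4$.

In each setting, apply Lemma~\ref{lem:frequency} to $Z(t)=X_S-\ii Y_S$ for all
$S\in\cV$ in parallel. One sample costs two experiments. At most $M|\Gamma|^{\fk}$
estimates are made in all. By the union bound, with probability at least
$1-\delta$ each of them is within $\epsilon_1$ of its target $f_S(\alpha_S)$.
Every monomial of $H$ belongs to some $H_{S_a}$, so the left inverses then return
all coefficients of $H$ to precision $\epsilon$. The costs follow from
Lemma~\ref{lem:frequency}, because $J=\Or(\log(1/\epsilon))$ and
$\log(1/\delta_1)=\Or(\log(m/\delta))$.
\end{proof}

\subsection{Extension to weaker dissipation}\label{sec:linear}

The factor $m^2$ comes from bounding $\|HP\|_\infty$ by the triangle inequality.
Using Cauchy--Schwarz and the product form of \eqref{eq:initial} instead gives the
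following improvement, proved in Appendix~\ref{app:linear}. It is not needed for
Theorem~\ref{thm:main}.

\begin{prop}\label{prop:linear}
Theorem~\ref{thm:main} also holds with
$\gamma=\Or(m\,\epsilon^{-1}\log^d(1/\epsilon))$.
\end{prop}

\section{Outlook}

Once the evolution is known to exist, Heisenberg-limited learning needs only two
analytic inputs: a gap for the single-mode dissipation, and the size of the
Hamiltonian on finitely many coherent states. Theorem~\ref{thm:adiabatic} should
therefore be easy to apply to other stabilized subspaces, such as cat codes.

The authors of \cite{source} ask whether $\gamma$ can be chosen independently of
$m$. We do not settle this. Our argument asks that, with good probability, no jump
occurs anywhere in the system, and we do not expect it to go below linear growth.
Combining it with locality bounds like those of \cite{LM} is a natural next step.

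\appendix

\section{Adiabatic evolutions}

\subsection{The no-jump trajectory}\label{app:general}

\begin{proof}[Proof of Theorem~\ref{thm:adiabatic}]
Replacing $L_\mu$ by $L_\mu/\sqrt\eta$ and $\gamma$ by $\eta\gamma$, we may assume
$\eta=1$. By convexity we may assume $\rho=\kb\phi\phi$ with $P\phi=\phi$. Put
$Q=I-P$ and $q(u)=\langle u,Ku\rangle^{1/2}$. By (ii) and the symmetry of $H$,
\begin{equation}\label{eq:three}
 \|Qu\|\le q(u),\qquad \|PHQu\|\le\kappa\,q(u),\qquad \|H\phi\|\le\kappa
 \qquad(u\in\cD).
\end{equation}
We use nothing else about $\kappa$. Let
\[
 \psi_t=e^{tG}\phi,\qquad \phi_t=e^{-\ii tPHP}\phi .
\]
Since $\phi\in\cD$, the curve $\psi_t$ is continuously differentiable and stays in
$\cD$. Also $\|\psi_t\|\le1$.

\emph{Step 1: $\psi_t$ is close to $\phi_t$.}
From $K\phi=0$ we get $\dot\psi_t=e^{tG}G\phi=-\ii e^{tG}H\phi$, so
$\|\dot\psi_t\|\le\kappa$ for all $t$. Since $K$ is symmetric, $PK=0$ on $\cD$,
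and so
\begin{equation}\label{eq:slow}
 P\dot\psi_t=-\ii PHP\psi_t-\ii PHQ\psi_t .
\end{equation}
The first term on the right contributes nothing to
$\Re\langle P\psi_t,P\dot\psi_t\rangle$. With \eqref{eq:three}, this gives
\[
 \frac\gamma2\,q(\psi_t)^2=-\Re\langle\psi_t,\dot\psi_t\rangle
 =-\Re\langle Q\psi_t,\dot\psi_t\rangle-\Re\langle P\psi_t,P\dot\psi_t\rangle
 \le2\kappa\,q(\psi_t).
\]
Hence $q(\psi_t)\le4\kappa/\gamma$ for all $t$. Duhamel's formula for the
finite-dimensional equation \eqref{eq:slow} now yields
\begin{equation}\label{eq:vector}
 \|\psi_t-\phi_t\|\le\|Q\psi_t\|+\int_0^t\|PHQ\psi_s\|\,ds
 \le\frac{4\kappa(1+\kappa t)}{\gamma}=:\Delta .
\end{equation}

\emph{Step 2: the jumps carry little weight.}
The curve $\sigma_s=\kb{\psi_s}{\psi_s}$ is differentiable in trace norm and lies
in the domain of the generator of $\cT$. By the product rule and
\eqref{eq:generator},
\[
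 \frac{d}{ds}\,\cT_{t-s}(\sigma_s)
 =-\gamma\sum_\mu\cT_{t-s}\big(\kb{L_\mu\psi_s}{L_\mu\psi_s}\big)\le0 .
\]
Thus $\cT_t(\rho)\ge\sigma_t$. The trace norm of a positive operator is its trace,
so \eqref{eq:vector} gives
\[
 \|\cT_t(\rho)-\sigma_t\|_1\le1-\|\psi_t\|^2\le2(1-\|\psi_t\|)\le2\Delta .
\]
Finally $\|\sigma_t-\kb{\phi_t}{\phi_t}\|_1\le2\Delta$, and the total error is at
most $4\Delta$.
\end{proof}

\subsection{The modified photon dissipation}\label{app:boson}

The \emph{$T$-bound} of an operator $B$ is the infimum of all $a\ge0$ such that
$\|Bu\|\le a\|Tu\|+c\|u\|$ on $\operatorname{dom}(T)$ for some finite $c$. We use
two textbook facts about an operator $B$ with $T$-bound less than $1$. If $T$ is
self-adjoint and $B$ is symmetric, then $T+B$ is self-adjoint on
$\operatorname{dom}(T)$ \cite[Theorem~X.12]{RS}. If $T$ generates a contraction
semigroup and $\Re\langle u,Bu\rangle\le0$ on $\operatorname{dom}(T)$, then $T+B$,
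with domain $\operatorname{dom}(T)$, generates one too
\cite[Theorem~III.2.7]{EN}. The value of $c$ matters in neither.

\begin{proof}[Proof of Proposition~\ref{prop:boson}]
\emph{Condition (i).}
Expanding \eqref{eq:jumps} gives $K=\Lambda+R$. Here
$\Lambda=\sum_ic_iN_i^{r+1}$ with $c_i\in\{1,2\}$, and $R$ is a symmetric
polynomial in the $b_i,b_i^\dagger$ of degree less than $2r+2$. A monomial of
degree $p$ maps the Fock vectors $\ket n$ to mutually orthogonal vectors of norm
at most $(\|n\|_\infty+p)^{p/2}$, whereas the eigenvalue of $\Lambda$ on $\ket n$
is at least $\|n\|_\infty^{r+1}$. Its $\Lambda$-bound is therefore $0$ if
$p<2r+2$, and at most $1$ if $p=2r+2$.

In particular $R$ has $\Lambda$-bound $0$. So $K\ge0$ is self-adjoint on $\cD$,
and $K$-bounds coincide with $\Lambda$-bounds. As $d\le2r+2$, the $K$-bound of $H$
is at most $\nu<\gamma/2$. Condition (i) follows by taking $T=-\frac\gamma2K$ and
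$B=-\ii H$.

\emph{Condition (ii).}
The range of $P$ is spanned by coherent states, which lie in $\cD$, and it is
annihilated by all jump operators because $r\ge1$. On a single mode,
$b^\dagger b\ge I-\kb00$. This inequality and its conjugate by $D(\alpha)$ read
\[
 \|bu\|\ge\dist(u,\C\ket0),\qquad \|(b-\alpha)u\|\ge\dist(u,\C\ket\alpha).
\]
The first is the gap of an idle mode. For an active mode, apply the second to $bu$
and then use the first. For some $c\in\C$,
\[
 \|(b-\alpha)bu\|\ge\big\|bu-c\ket\alpha\big\|
 =\big\|b\big(u-\tfrac c\alpha\ket\alpha\big)\big\|
 \ge\dist\big(u,\operatorname{span}\{\ket0,\ket\alpha\}\big).
\]
These bounds extend to $m$ modes by expanding in the Fock basis of the other
modes. Keeping only the first jump operator of each mode, and using that the $P_i$
commute, we obtain
\begin{equation}\label{eq:gap}
 \langle u,Ku\rangle\ge\sum_{i=1}^m\|(I-P_i)u\|^2\ge\|(I-P)u\|^2 .
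\end{equation}

\emph{The norm bound.}
We bound the operator norm by the Hilbert--Schmidt norm on the modes of $S_a$, and
apply \eqref{eq:frame}:
\[
 \|E_aP\|_\infty^2\le3^{\fk}\sum_{\beta\in B_{S_a}}\|E_a\ket\beta\|^2
 =3^{\fk}\sum_{\beta\in B_{S_a}}\|D(\beta)^\dagger E_aD(\beta)\ket0\|^2 .
\]
The conjugation replaces $b_i$ by $b_i+\beta_i$. It produces $\Or(1)$ monomials of
degree at most $d$, with coefficients $\Or((1+\|\alpha\|_\infty)^d)$, and each
such monomial maps the vacuum to a vector of norm $\Or(1)$.
\end{proof}

\subsection{Dissipation strength linear in the number of modes}\label{app:linear}

\begin{proof}[Proof of Proposition~\ref{prop:linear}]
Let $\phi$ be the state \eqref{eq:initial}. Subtract the real number
$\langle\phi,E_a\phi\rangle$ from each $E_a$. This changes neither
\eqref{eq:master} nor the projected evolution of $\kb\phi\phi$, and it preserves
(i) and the bound $\|E_aP\|_\infty=\Or(A^d)$. We check that \eqref{eq:three} now
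holds with $\kappa=\Or(\sqrt m\,A^d)$.

The state $\phi$ is a product over blocks, a block being an idle mode or a cluster
with its ancilla. So $\langle E_a\phi,E_{a'}\phi\rangle=0$ unless $S_a$ and
$S_{a'}$ meet a common block. This leaves $\Or(m)$ pairs, and
$\|H\phi\|^2=\Or(mA^{2d})$.

Next, $E_a$ commutes with $P_i$ for $i\notin S_a$, so $PE_aQ=PE_a(I-P_{S_a})$. By
Cauchy--Schwarz,
\[
 \|PHQu\|\le\Or(A^d)\sum_a\|(I-P_{S_a})u\|
 \le\Or(A^d)\Big(M\sum_a\sum_{i\in S_a}\|(I-P_i)u\|^2\Big)^{1/2}.
\]
Each mode occurs at most $\fd+1$ times in the double sum. By \eqref{eq:gap}, the
right side is $\Or(\sqrt m\,A^d)\,q(u)$.

The proof in Appendix~\ref{app:general} therefore gives \eqref{eq:signal} with $m$
in place of $m^2$. In the proof of Theorem~\ref{thm:main} we may then take
$\gamma=C_2\,mA^{2d}/\epsilon$, which still exceeds $2\nu$ for large $C_2$.
\end{proof}

\section{Robust frequency estimation}\label{app:frequency}

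\begin{proof}[Proof of Lemma~\ref{lem:frequency}]
For $\ell=0,\dots,J$ let $t_\ell=2^\ell/\Phi$, so that
$1/\epsilon_1\le t_J\le2/\epsilon_1$. Let $Z_\ell$ be the mean of
\[
 n_\ell=\big\lceil128\,\big(\log(8/\delta_1)+J-\ell\big)\big\rceil
\]
samples of $Z(t_\ell)$. Then $\sum_\ell n_\ell=\Or(J^2+J\log(1/\delta_1))$ and
$\sum_\ell n_\ell t_\ell=\Or(t_J\log(1/\delta_1))$.

By Hoeffding's inequality, the mean of $n$ independent variables in $[-1,1]$
deviates from its expectation by more than $1/8$ with probability at most
$2e^{-n/128}$. Apply this to the real and imaginary parts. Except with probability
$\sum_\ell4e^{-n_\ell/128}\le\delta_1$, we have
$|Z_\ell-e^{\ii\theta t_\ell}|\le1/2$ for all $\ell$. In that case
$Z_\ell=|Z_\ell|e^{\ii(\theta t_\ell+\xi_\ell)}$ with $|\xi_\ell|\le\pi/6$.

With $\arg$ taking values in $(-\pi,\pi]$, define
\[
 \theta_{-1}=0,\qquad
 \theta_\ell=\theta_{\ell-1}
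 +t_\ell^{-1}\arg\big(Z_\ell\,e^{-\ii\theta_{\ell-1}t_\ell}\big).
\]
Suppose that $|\theta-\theta_{\ell-1}|\,t_\ell\le\pi/3$, as is the case for
$\ell=0$. Then the argument equals $(\theta-\theta_{\ell-1})t_\ell+\xi_\ell$, so
$\theta_\ell=\theta+\xi_\ell/t_\ell$ and $|\theta-\theta_\ell|\cdot2t_\ell\le\pi/3$.
By induction, $|\theta_J-\theta|\le\pi/(6t_J)\le\epsilon_1$.
\end{proof}

\end{document}
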